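# Thompson Sampling for Linear-Quadratic Control with an Underestimated Cost Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Thompson sampling (TS) algorithm of Abeille and Lazaric for linear quadratic (LQ) control discards every sampled system whose optimal cost exceeds a level $D$, which is assumed to be at least the true optimal cost $J_*$. We determine what happens when $D=J_*-\varepsilon$ is too small. In any dimension, as $\varepsilon\to0$, the regret is $(1+o(1))\frac{d}{d+2\,\mathrm{sr}}\,\varepsilon T+\widetilde O(\sqrt T)$, where $d$ is the number of inputs and $\mathrm{sr}$ is the stable rank of an explicit matrix. The loss is thus of first order, although some admissible controller loses only $O(\varepsilon^2)$ per step. For scalar systems the constant is always $1/3$, and we also solve the problem without assuming that $\varepsilon$ is small. TS ends up switching between two explicit wrong models, each of which exactly explains the data generated by the other's controller. The regret is linear if the harmonic mean of the two squared closed-loop poles is below one, and superpolynomial if it is above one. The latter can happen even when the true optimal controller is admissible.

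## 1 Introduction

Algorithms that learn to control a linear system commonly restrict their models to an admissible set. Abbasi-Yadkori and Szepesvári [1] select an optimistic model in such a set and obtain $\widetilde O(\sqrt T)$ regret. Abeille and Lazaric [3] define the set by a bound on the norm of the system and a bound $D$ on its optimal average cost. They let TS reject all other samples, and prove $\widetilde O(T^{2/3})$ regret for scalar systems. They later improved the rate to $\widetilde O(\sqrt T)$ [4], and Kargin et al. [12] reached this rate in higher dimension after an initial exploration phase. All these results assume that the true system is admissible. Yet $D$ is a guess about the performance achievable on an unknown system. It is not even clear that a low guess should hurt: it makes every sample optimistic, and optimism is what these analyses work hardest to obtain.

In this paper, we compute the price of a low guess. If $D=J_*-\varepsilon$, the admissible set contains a model within $O(\varepsilon)$ of the truth, whose controller loses $O(\varepsilon^2)$ per step. TS does not settle there. It explains the missing performance by attributing it to controls that it has not tried enough. Once it tries them, the data refute that explanation and it adopts another. Exploration therefore never stops, and its amplitude is $\sqrt\varepsilon$. We derive **1)** the exact first-order cost of this exploration in every dimension, which shows that the rate $\widetilde O(\sqrt T)$ survives if and only if $\varepsilon=\widetilde O(T^{-1/2})$, and **2)** for scalar systems and gaps of any size, the limiting models, a sharp stability threshold and a closed-form average cost. No stabilizing controller, warm start or injected noise is used. Earlier regret results for misspecified LQ control give upper bounds only, and we compare with them in Sect. 4.2.

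## 2 Preliminaries

**The control problem.** The state $x_t\in\mathbb R^n$ and the control $u_t\in\mathbb R^d$ satisfy
$$x_{t+1}=A_*x_t+B_*u_t+w_{t+1},\qquad x_0=0,$$
and the cost is $c(x,u)=x^\top Qx+u^\top Ru$ with known $Q,R\succ0$. We write $\theta^\top=(A,B)$ and $z=(x,u)$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is the operator norm, and $\|\theta\|_V=\|V^{1/2}\theta\|$.

**Assumption 1.** The $w_t$ are i.i.d. $\mathcal N(0,I)$, and $\theta_*$ is stabilizable.

For stabilizable $\theta$, let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain and $J(\theta)=\operatorname{Tr}P(\theta)$ the optimal average cost. Otherwise $J(\theta)=\infty$. Let $H(\theta)=(I\ \ K(\theta)^\top)^\top$ and $A_c(\theta)=\theta^\top H(\theta)$. A star denotes evaluation at $\theta_*$. The admissible set of [3] is
$$\mathcal S=\{\theta:\ J(\theta)\le D,\ \|\theta\|\le S\}.$$

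**Proposition 1** (standard, see [14] and [3, Sect. 2])**.** *The set $\mathcal S$ is compact. On the open set of stabilizable parameters, $P$ and $K$ are smooth and*
$$P=Q+K^\top RK+A_c^\top PA_c,\qquad K=-R^{-1}B^\top PA_c.\tag{1}$$
*With $\Psi=R+B_*^\top P_*B_*$, every $z=(x,u)$ satisfies*
$$c(x,u)+z^\top\theta_*P_*\theta_*^\top z-x^\top P_*x=\|\Psi^{1/2}(u-K_*x)\|^2.\tag{2}$$
*In particular, a gain $K$ that stabilizes $\theta_*$, with stationary state covariance $\Sigma_K\succeq I$, has average cost $J_*+\|\Psi^{1/2}(K-K_*)\Sigma_K^{1/2}\|^2$.*

We replace the usual hypothesis $\theta_*\in\mathcal S$ by the following one.

**Assumption 2.** $\|\theta_*\|<S$ and $\operatorname{Tr}Q<D\le J_*$. We set $\varepsilon=J_*-D$.

The lower bound on $D$ only ensures that $\mathcal S$ has an interior. Define
$$\Sigma=\Sigma_{K_*},\qquad F=P_*A_c(\theta_*)\Sigma^{1/2},\qquad \mathrm{sr}=\|F\|^2/\|F\|_2^2\in[1,n].$$
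Here $F\neq0$, since otherwise (1) gives $J_*=\operatorname{Tr}Q$. Let $\delta(\theta)=\|(\theta-\theta_*)^\top H(\theta)\|$ be the error of a model on its own closed loop.

Throughout, $c$ and $C$ are positive constants independent of $T$. They are uniform in $D$ as long as $D$ stays away from $\operatorname{Tr}Q$. The next lemma is proved in App. A.

**Lemma 1.**

*(a) For $\theta\in\mathcal S$, we have $\varepsilon+\|K(\theta)-K_*\|^2\le C\delta(\theta)$.*

*(b) For $\theta\in\mathcal S$ and $0<h\le c$, the ball of radius $ch$ around $(1-h)\theta$ lies in $\mathcal S$.*

*(c) Let $a=(\theta-\theta_*)^\top H_*\Sigma^{1/2}$ and $b=(B-B_*)\Psi^{-1/2}$. Near $\theta_*$,*
$$\begin{aligned}J(\theta)-J_*&=2\langle F,a\rangle-\|b^\top F\|^2+O(\|a\|^2+\|a\|\|b\|+\|b\|^3),\\ \Psi^{1/2}(K(\theta)-K_*)\Sigma^{1/2}&=-b^\top F+O(\|a\|+\|b\|^2).\end{aligned}\tag{3}$$

For small $\varepsilon$, the choice $b=0$, $a=-\varepsilon F/\|F\|^2$ gives an admissible model within $C\varepsilon$ of $\theta_*$. By Prop. 1, its gain has average cost $J_*+O(\varepsilon^2)$.

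**The learning problem.** The regret is $\mathrm{Reg}(T)=\sum_{t<T}(c(x_t,u_t)-J_*)$. For a fixed $\lambda>0$, the design matrix and the least-squares estimate are
$$V_t=\lambda I+\sum_{s<t}z_sz_s^\top,\qquad \widehat\theta_t=V_t^{-1}\sum_{s<t}z_sx_{s+1}^\top.$$

**Proposition 2** (Thm. 1 in [2])**.** *Let $(z_s)$ be adapted, let $i\le n$ and $u>0$. With probability at least $1-e^{-u}$, for all $t$,*
$$\Big\|\sum_{s<t}z_s\,w_{s+1,i}\Big\|_{V_t^{-1}}^2\le\log\det(V_t/\lambda)+2u.$$

## 3 Thompson Sampling for LQR

The algorithm runs in episodes, the first of which starts at $t_0=0$.

> **Episode $k$.**
> 1. At $t=t_k$, draw $\widetilde\theta=\widehat\theta_t+\beta_tV_t^{-1/2}\Xi$, where $\Xi$ has i.i.d. $\mathcal N(0,1)$ entries, conditionally on $\widetilde\theta\in\mathcal S$.
> 2. During the episode, set $\widetilde\theta_t=\widetilde\theta$ and apply $u_t=K(\widetilde\theta_t)x_t$.
> 3. Let $t_{k+1}$ be the first $t\ge t_k+\ell$ with $\det V_t>2\det V_{t_k}$ or $t\ge t_k+\tau$.

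The scale $\beta_t$ is any adapted sequence with $0<\beta_t^2\le C\log(T\det(V_t/\lambda))$. This covers the choice in [3] as well as the truncated Gaussian posterior, for which $\beta_t=1$.

Let $q=\lambda_{\min}(Q)$. For $n=1$ we take $\ell=1$, which is the algorithm of [3]. For $n>1$, optimal closed loops need not be contractions, so we impose a constant minimum episode length, as in [12, 13]. Specifically, $\ell$ is the least integer with $(1-q/D)^{\ell/2}\le q/D$.

On $\mathcal S$, (1) gives $\|A_c^j\|_2^2\le(D/q)(1-q/D)^j$, and the factor $D/q$ can be dropped when $n=1$. In both cases there is thus $\vartheta<1$ with
$$\|A_c(\widetilde\theta_{t-1})\cdots A_c(\widetilde\theta_s)\|_2\le C\vartheta^{t-s}\qquad(s<t).\tag{4}$$

Our results concern the law in step 1, however it is sampled. The proofs use this law only through inequality (8) below. They therefore apply equally to certainty equivalence with constrained least squares, that is, $\widetilde\theta\in\arg\min_{\theta\in\mathcal S}\|\theta-\widehat\theta_t\|_{V_t}$.

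## 4 Theoretical analysis

Our first result holds in all dimensions and uses the episode length of [3].

**Theorem 1.** *Let Asm. 1 and 2 hold and let $\tau=\lceil T^{1/3}\rceil$. For every $\eta>0$ there are $\varepsilon_0,C,T_0>0$ such that, for all $\varepsilon\in[0,\varepsilon_0]$ and $T\ge T_0$, with probability at least $1-1/T$,*
$$\Big|\mathrm{Reg}(T)-\frac{d}{d+2\,\mathrm{sr}}\,\varepsilon T\Big|\le\eta\,\varepsilon T+C\sqrt T\log^3T.$$

For $n=d=1$ the coefficient is $1/3$, whatever the system and the costs.

In the scalar case we can also treat large gaps. By sign changes, assume $A_*>0$ and $B_*\ge0$. The Riccati equation reads $A^2=(P-Q)(1/P+B^2/R)$, and its right side increases with $P$. Hence
$$J(\theta)\le D\iff(A/\alpha)^2-(B/\alpha')^2\le1,\qquad\alpha=\sqrt{1-Q/D},\quad\alpha'=\sqrt{R/D}.$$
Parametrize the right branch of the boundary by $\theta(\phi)=(\alpha\cosh\phi,\alpha'\sinh\phi)^\top$. If $D<J_*$, then $\theta_*=\rho\,\theta(\phi_*)$ with $\rho>1$ and $\phi_*\ge0$. Let $\psi_*>0$ solve $\cosh2\psi_*=\rho\cosh\psi_*$, so that $\cosh\psi_*=(\rho+\sqrt{\rho^2+8})/4$. Set
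$$\theta_\pm=\theta(\phi_*\pm\psi_*),\qquad m_\pm=\frac{\alpha\cosh2\psi_*}{\cosh(\phi_*\pm\psi_*)},\qquad\gamma=\frac{m_+^{-2}+m_-^{-2}}2-1.$$
A direct computation gives
$$K(\theta(\phi))=-\frac\alpha{\alpha'}\tanh\phi,\qquad\theta(\phi')^\top H(\theta(\phi))=\frac{\alpha\cosh(\phi'-\phi)}{\cosh\phi}.$$
Consequently $m_\pm=\theta_*^\top H(\theta_\pm)=\theta_\mp^\top H(\theta_\pm)$. In words, $m_+\le m_-$ are the true closed-loop poles under the two gains, and each model predicts exactly the effect of the other's gain.

**Theorem 2.** *Let $n=d=1$ and let Asm. 1 hold. Fix $D\in(Q,J_*)$ and $S\ge2A_*\sqrt{1+R/(D-Q)}$, and let $1\le\tau\le\sqrt T$. Each of the following holds with probability at least $1-1/T$ for large $T$.*

*(a) If $\gamma>0$, every sample drawn after time $\log^7T$ is within $o(1)$ of $\theta_+$ or $\theta_-$, and $cT\le\mathrm{Reg}(T)\le CT$.*

*(b) If $\gamma>0$, and either $m_-<1$ or $\tau=1$, then*
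$$\frac{\mathrm{Reg}(T)}T=D\Big(1+\frac{\tanh^2(2\psi_*)}{\gamma}\Big)-J_*+o(1).$$

*(c) If $\gamma<0$, then $\mathrm{Reg}(T)\ge T^p$, for any fixed $p$.*

For example, take $Q=R=1$ and $(A_*,B_*)=(1.1,0.01)$, so that $J_*\approx2106$. With $D=700$ and $S=3$ we get $m_+\approx0.986$, $m_-\approx1.092$ and $\gamma\approx-0.07$, and the regret is superpolynomial. Yet $K_*\approx-19.1$ is exactly the optimal gain of an admissible model, located near $(1.448,0.040)$.

### 4.1 Setting the Stage

**Concentration event.** Let $L=\log T$ and fix $p\ge2$. Let $T'$ be the first $t\le T$ with $\operatorname{Tr}V_t>T^p$, or $T$ if there is none. The distance from the truth to the admissible set, as measured by the data, is
$$\Delta(V)=\min_{\theta\in\mathcal S}\|\theta-\theta_*\|_V.$$
Lemmas 2 and 3 are proved in App. B.

**Lemma 2.** *For large $T$, the following hold together with probability at least $1-1/T$. For $t\le T$,*
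$$\|w_t\|^2\le CL,\qquad\sum_{s\le t}\|w_s\|^2\le C(t+L),\qquad\sum_{s\le t}\|w_s\|^4\le C(t+L^3).\tag{5}$$
*For every interval $\mathcal I=[t,t')$ with $t'\le T'$,*
$$\sum_{s\in\mathcal I}(x_sx_s^\top-\theta_*^\top z_sz_s^\top\theta_*)=|\mathcal I|\,I+x_tx_t^\top-x_{t'}x_{t'}^\top+O\Big(\sqrt{L\big(L+|\mathcal I|+\textstyle\sum_{\mathcal I}\|x_s\|^2\big)}\Big),\tag{6}$$
$$\sum_{s\in\mathcal I}x_sx_s^\top\succeq\tfrac14|\mathcal I|\,I\quad\text{if }|\mathcal I|\ge CL.\tag{7}$$
*At every sampling time $t<T'$,*
$$\|\widetilde\theta_t-\theta_*\|_{V_t}\le\Delta(V_t)+CL.\tag{8}$$

From now on we work on this event, and all arguments are deterministic.

**Regret decomposition.** Let $\nu_t=\Psi^{1/2}(u_t-K_*x_t)$. Summing (2) and using (6) gives, for $t\le T'$,
$$\mathrm{Reg}(t)=\sum_{s<t}\|\nu_s\|^2-x_t^\top P_*x_t+O\big(\sqrt{L(L+t+\operatorname{Tr}V_t)}\big).\tag{9}$$

**States and prediction errors.** Let $e_s=(\theta_*-\widetilde\theta_s)^\top z_s$ and $E_t=\sum_{s<t}\|e_s\|^2$.

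**Lemma 3.** *If $t\le T'$ and $g\ge\Delta(V_t)+L$, then*
$$\max_{s\le t}\|x_s\|\le Cg,\qquad E_t\le Cg^2\log(2+\operatorname{Tr}V_t/g^2).$$

### 4.2 Related Work and Challenges

**Admissible truth.** When $\theta_*\in\mathcal S$ we have $\Delta=0$, and (8) is the confidence bound used in [3, 4, 12]. Here $\Delta(V_t)$ grows polynomially and eventually dominates the sampling noise. The algorithm is then driven by a projection onto a non-convex set, in a metric created by its own past actions.

We use three ideas from the well-specified literature. Lemma 1(a) quantifies the observation behind cost-biased estimation [7]. The derivative of the gain at $a=0$ in (3) underlies the lower bound of Simchowitz and Foster [17]. The proof of Lemma 3 adapts the counting of exceptional steps in [1].

**Misspecified control.** The closest regret bounds are due to Lee, Rantzer and Matni [15]. They study certainty equivalence over a linear subspace of models with misspecification level $\mathsf m$, given a stabilizing controller. Their upper bounds contain a term $\sqrt{\mathsf m}\,T$ under injected noise, and a term $\mathsf m^2T$ when the closed loop is already persistently exciting. For our model class, Theorem 1 gives matching upper and lower bounds, including the constant, and Theorem 2 needs no smallness condition.

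**Misspecified learning.** Inequality (8) is a finite-time version of Berk's principle [5] that posteriors concentrate on the best-fitting models. The pair $\theta_\pm$ is an analogue of a mixed Berk–Nash equilibrium [9]. Cycling between wrong models goes back to Nyarko [16], and Dai, Chen and Qian [8] find a self-defeating regime for TS in bandits. Heidhues, Kőszegi and Strack [11] study unrealistic expectations in a monotone model where beliefs converge.

Esponda, Pouzo and Yamamoto [10] describe action frequencies by a differential inclusion, for finitely many actions and bounded outcomes. That approximation needs vanishing steps, whereas here one unstable episode can outweigh the entire past. We therefore need **1)** control of the projection when $V_t$ is nearly singular, **2)** a proof that the design matrix approaches its equilibrium, and **3)** for Theorem 2, a convergence argument that tolerates steps of any size.

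### 4.3 Computing the First-Order Regret

We prove Theorem 1, taking $p=2$.

**A coarse bound.** The model exhibited after Lemma 1 gives $\Delta(V)\le C\varepsilon\sqrt{\operatorname{Tr}V}$. Since $x_{s+1}=A_c(\widetilde\theta_s)x_s+e_s+w_{s+1}$, (4) yields
$$\|x_s\|\le C\sum_{j<s}\vartheta^{s-j}\|w_{j+1}\|+C\sum_{j<s}\vartheta^{s-j}\|e_j\|.\tag{10}$$
Hence $\operatorname{Tr}V_t\le C(t+L+E_t)$. Lemma 3 with $g=L+C\varepsilon\sqrt{\operatorname{Tr}V_t}$ gives $E_t\le C(g^2+g\sqrt{\operatorname{Tr}V_t})$. For small $\varepsilon_0$, these two bounds imply $\operatorname{Tr}V_t\le C(t+L^2)$, so $T'=T$. Writing $L_\varepsilon=\min\{L,\log(1/\varepsilon)\}$, Lemma 3 now gives
$$\|x_t\|^2\le C(L^2+\varepsilon^2t),\qquad E_t\le C(L^2+\varepsilon^2t)L_\varepsilon.$$

Only $O(L)$ episodes are shorter than $\tau$, because each of them except the last doubles the determinant. Applying (7) on all episodes of length at least $CL$ gives
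$$\sum_{s<t}\delta(\widetilde\theta_s)^2\le4E_t+CL^2.\tag{11}$$
By Lemma 1(a), $\|\nu_s\|^2\le C\delta(\widetilde\theta_s)\|x_s\|^2$. We insert (10) and sum over $s$. For the noise part we use Cauchy–Schwarz, (11) and the fourth-moment bound in (5). For the other part we use the boundedness of $\delta$. For $t\ge L^3$ the result is
$$\sum_{s<t}\|\nu_s\|^2\le C\sqrt{t(E_t+L^2)}+CE_t\le C\big(\varepsilon\sqrt{L_\varepsilon}\,t+L^{3/2}\sqrt t\big).\tag{12}$$

By (9), $\mathrm{Reg}(T)=\sum_{s<T}\|\nu_s\|^2+O(\varepsilon^2T+\sqrt{TL})$. This proves the theorem when $\varepsilon\le L^{5/2}/\sqrt T$. It remains to show that
$$\sum_{s<T}\|\nu_s\|^2=\Big(\frac d{d+2\,\mathrm{sr}}+o(1)\Big)\varepsilon T\tag{13}$$
along any sequence with $\varepsilon\to0$, $T\to\infty$ and $\varepsilon\ge L^{5/2}/\sqrt T$. All $o(1)$ terms below are uniform in time and over the event of Lemma 2. Set $T_1=T/L$, $T_2=T/L^{1/4}$ and $T_3=T/L^{1/8}$.

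**From samples to projections.** Let $t\ge T_1$. Lemma 1(a), (11) and Lemma 3 give
$$L^4\le\varepsilon^2t\le C(\Delta(V_t)+L)^2L.$$
So $\Delta(V_t)\ge cL^{3/2}$, and at sampling times (8) becomes
$$\|\widetilde\theta_t-\theta_*\|_{V_t}\le(1+o(1))\Delta(V_t).\tag{14}$$

With $y=\Sigma^{-1/2}x$ we have $(\theta-\theta_*)^\top z=ay+b\nu$. Let $G_{yy},G_{\nu y},G_{\nu\nu}$ be the blocks of $V_t/t$ in the coordinates $(y,\nu)$. Define
$$N=G_{\nu y}G_{yy}^{-1},\qquad\Lambda=G_{\nu\nu}-NG_{yy}N^\top\succ0,\qquad\bar a=a+bN.$$
Then
$$\|\theta-\theta_*\|_{V_t}^2=t\big(\|\bar aG_{yy}^{1/2}\|^2+\|b\Lambda^{1/2}\|^2\big).\tag{15}$$
By (7) and the trace bound, $cI\preceq G_{yy}\preceq CI$. By (12), $G_{\nu\nu}=o(1)$, and hence $N=o(1)$.

Let $f$ be a top left singular vector of $F$ and $e$ a bottom eigenvector of $\Lambda$, both of unit norm. Consider the model with $\bar a=0$ and $b=\pm\sqrt{2\varepsilon}\,fe^\top/\|F\|_2$, with the sign chosen so that $\langle F,a\rangle\le0$. It has $\|a\|=o(\sqrt\varepsilon)$, so (3) gives $J\le J_*-2\varepsilon+o(\varepsilon)$, and it is admissible. Therefore
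$$\Delta(V_t)^2\le Ct\min\{\varepsilon^2,\ \varepsilon\lambda_{\min}(\Lambda)\}.$$
By (14) and (15), every sample drawn after $T_1$ satisfies
$$\|\bar a\|\le C\varepsilon,\qquad\|b\|\le C\sqrt\varepsilon.\tag{16}$$

**From gains to the design matrix.** The gains of these samples are within $C\sqrt\varepsilon$ of $K_*$, so their true closed loops all contract in the $P_*$-norm. Thus $\|x_s\|^2\le CL$ for $s\ge2T_1$. Put
$$k_s=\varepsilon^{-1/2}\Psi^{1/2}(K(\widetilde\theta_s)-K_*)\Sigma^{1/2}\quad\text{for }s\ge2T_1,$$
and $k_s=0$ before. These matrices are bounded, and $\nu_s=\sqrt\varepsilon\,k_sy_s$ for $s\ge2T_1$. Let $\bar k_t$ and $M_t$ be the averages of $k_s$ and $k_sk_s^\top$ over $s<t$.

On an interval $\mathcal I\subset[2T_1,T)$ with constant gain, (6) is a Lyapunov equation for $\sum_{\mathcal I}x_sx_s^\top$. Solving it gives
$$\sum_{s\in\mathcal I}y_sy_s^\top=|\mathcal I|\,I+O\big(\sqrt\varepsilon\,|\mathcal I|+L\sqrt{|\mathcal I|}\big).$$
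There are $O(T^{2/3})$ episodes, so the terms $L\sqrt{|\mathcal I|}$ add up to $O(LT^{5/6})$. The steps before $2T_1$ contribute $O(T/L)$ to $\sum\|y_s\|^2$ and, by (12), $O(\varepsilon T/\sqrt L)$ to $\sum\|\nu_s\|^2$. Hence for $t\ge T_2$,
$$G_{yy}=I+o(1),\qquad N=\sqrt\varepsilon\,(\bar k_t+o(1)),\qquad G_{\nu\nu}=\varepsilon\,(M_t+o(1)).\tag{17}$$

**The mean gain.** Fix a sampling time $t\ge T_2$. Rescale $\bar a=\varepsilon\mathsf a$ and $b=\sqrt\varepsilon\,\mathsf b$, and put $k=-\mathsf b^\top F$. By (3) and (17), on bounded sets of $(\mathsf a,\mathsf b)$,
$$\frac{J(\theta)-J_*}\varepsilon=j(\mathsf a,\mathsf b)+o(1),\qquad j(\mathsf a,\mathsf b)=2\langle F,\mathsf a\rangle+2\langle k,\bar k_t\rangle-\|k\|^2.$$
By (16) the sample is bounded in these coordinates, and $k_t=k+o(1)$.

Any bounded point whose $V_t$-distance from $\theta_*$ equals that of the sample has $j\ge-1-o(1)$. Otherwise, along a subsequence, shrinking it towards $\theta_*$ by a fixed factor close to one would leave it admissible, contradicting (14). The sample is itself admissible, so it has $j=-1+o(1)$. By (15), its reflection $(\mathsf a,-\mathsf b)$ is at the same distance. Comparing the two values of $j$ gives
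$$\langle k_t,\bar k_t\rangle\le o(1).$$
This extends to all $t\ge2T_2$, since running averages move by $O(\tau/t)$ within an episode.

We now use Blackwell's averaging argument [6]. Suppose a bounded sequence $\zeta_t$ with running mean $\bar\zeta_t$ satisfies $\langle\zeta_t,\bar\zeta_t\rangle\le\eta'$ for $t\ge t'$, where $\eta'\ge0$. The increments of $t^2\|\bar\zeta_t\|^2$ are then at most $2t\eta'+C$, so
$$\|\bar\zeta_t\|^2\le C(t'/t)^2+\eta'+C/t.\tag{18}$$
It follows that $\bar k_t=o(1)$ for $t\ge T_3$.

**The spread of the gains.** For sampling times $t\ge T_3$ we have $\Lambda=\varepsilon(M_t+o(1))$. Let $(\mathsf a,\mathsf b,M)$ be any limit point of the rescaled sample together with $M_t$. Then
$$2\langle F,\mathsf a\rangle-\|k\|^2=-1.$$
Any fixed pair for which the left side is below $-1$ is eventually admissible, and such pairs approximate all pairs that satisfy the equality. By (14) and (15), the limit therefore minimizes $\|\mathsf a\|^2+\operatorname{Tr}(\mathsf bM\mathsf b^\top)$ under this constraint.

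Let $r=\|k\|^2$ and $\mu=\lambda_{\min}(M)$. We have
$$\|\mathsf a\|^2\ge\frac{(1-r)^2}{4\|F\|^2},\qquad\operatorname{Tr}(\mathsf bM\mathsf b^\top)\ge\frac{\operatorname{Tr}(k^\top Mk)}{\|F\|_2^2}\ge\frac{\mu r}{\|F\|_2^2}.$$
For every $r\ge0$, equality holds throughout when $\mathsf a\propto F$ and $\mathsf b\propto fe^\top$, with $e$ now a bottom eigenvector of $M$. Minimizing over $r$ shows that
$$r=(1-2\,\mathrm{sr}\,\mu)_+,\qquad\operatorname{Tr}(k^\top Mk)=\mu r.$$
Let $\mu_*=1/(d+2\,\mathrm{sr})$. The value $r$ is non-increasing in $\mu$ and equals $d\mu_*$ at $\mu=\mu_*$. Since $\operatorname{Tr}M\ge d\mu$,
$$\langle kk^\top-\mu_*I,\ M-\mu_*I\rangle=(\mu-\mu_*)r-\mu_*(\operatorname{Tr}M-d\mu_*)\le(\mu-\mu_*)(r-d\mu_*)\le0.$$
As the limit point was arbitrary, (18) applies to $\zeta_t=k_tk_t^\top-\mu_*I$ with $t'=2T_3$ and $\eta'=o(1)$. Thus $M_T=\mu_*I+o(1)$. Taking the trace of $G_{\nu\nu}$ in (17) proves (13), and with it Theorem 1. ∎

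### 4.4 Solving the Scalar Case

We prove Theorem 2. Now $D$ is fixed and $o(1)$ refers to $T\to\infty$.

**Hyperbolic coordinates.** Write $\theta=\xi_1\theta(\phi_*)+\xi_2\dot\theta(\phi_*)$, where the dot denotes the derivative in $\phi$. In these coordinates
$$\theta_*=(\rho,0),\qquad\{J\le D\}=\{\xi_1^2-\xi_2^2\le1\},\qquad\theta(\phi_*+\psi)=(\cosh\psi,\sinh\psi).$$
Let $\Gamma$ be the arc $|\psi|\le\psi_0:=\operatorname{arcosh}\rho$. On it, $\cosh(\phi_*+\psi)\le2\rho\cosh\phi_*=2A_*/\alpha$. The hypothesis on $S$ thus gives $\Gamma\subset\mathcal S$. It also gives $\|\theta_*\|<S$.

Every $V\succ0$ defines numbers $W>0$ and $M>\bar v^2$ through
$$\|\theta-\theta_*\|_V^2=W\big[(\xi_1-\rho)^2-2\bar v(\xi_1-\rho)\xi_2+M\xi_2^2\big].\tag{19}$$
If $z$ is generated by the gain of a model near $\Gamma$, then $\theta^\top z=y(\xi_1-v\xi_2)$ for all $\theta$. Here $y=\theta_*^\top z/\rho$ satisfies $y^2\asymp x^2$. The *slope* $v$ depends continuously on the model and equals $\tanh\psi$ on $\Gamma$. Such a step adds $y^2(1,v,v^2)$ to $(W,W\bar v,WM)$. An episode therefore updates $\omega=(\bar v,M)$ by
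$$\omega_{k+1}=(1-h_k)\omega_k+h_k(v_k,v_k^2),\qquad h_k=1-W_k/W_{k+1}.\tag{20}$$

On $(0,\tanh\psi_0]$ define
$$\pi(\sigma)=\rho\sqrt{1-\sigma^2}-1,\qquad\kappa(\sigma)=\sigma-\pi(\sigma)/\sigma.$$
The function $\pi$ decreases to zero, while $\kappa$ increases and vanishes at $\sigma_*=\tanh\psi_*$. For $\omega\in\Omega=\{\bar v^2\le M\le1\}$, let $\sigma(\omega)$ be the unique root of
$$M=\pi(\sigma)-|\bar v|\,\kappa(\sigma).\tag{21}$$
A root fails to exist only when $\bar v=0$ and $M\ge\rho-1$, and then we set $\sigma(\omega)=0$. The right side of (21) is strictly decreasing in $\sigma$, so $\sigma(\cdot)$ is continuous.

Call $v$ a *$\zeta$-response* to $\omega$ if
$$\big||v|-\sigma(\omega)\big|\le\zeta\qquad\text{and}\qquad v\bar v\le\zeta.$$
The next two lemmas are proved in App. C.

**Lemma 4.** *For every $\zeta>0$ there is $\zeta'>0$ with the following property. If $V\succ0$, $\theta\in\mathcal S$ and $\|\theta-\theta_*\|_V\le(1+\zeta')\Delta(V)$, then $\theta$ is within $\zeta$ of $\Gamma$. If moreover $\omega\in\Omega$, the slope of $\theta$ is a $\zeta$-response to $\omega$.*

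**Lemma 5.** *For every $u>0$ there are $\zeta>0$ and $\bar h<\infty$ with the following property. Let $\omega_k\in\Omega$ follow (20), with arbitrary $h_k\in[0,1]$ and with $\zeta$-responses $v_k$. Then $|\operatorname{artanh}\sigma(\omega_k)-\psi_*|\le u$ whenever $\sum_{j<k}h_j\ge\bar h$.*

**Convergence to two models.** All times below are at most $T'$. Let $X_t=\sum_{s<t}x_s^2$. We have $x_{s+1}^2\le C(x_s^2+L)$, and the determinant rule gives $V_{t_{k+1}-1}\preceq2V_{t_k}$. Hence
$$X_t+x_t^2\le C(X_{t_k}+L)\qquad\text{for }t_k\le t\le t_{k+1}.\tag{22}$$

Lemmas 1(a) and 3 give $cX_t\le E_t\le C(\Delta(V_t)+L)^2L$. So (14) holds once $X_t\ge L^4$, and by Lemma 4 the samples are then within $o(1)$ of $\Gamma$. By (22), the earlier episodes contribute only $O(L^4)$ to $V_t$. Once $X_t\ge L^5$, we therefore have $W\asymp X_t$ and $\omega\in\Omega$, and the slopes are $o(1)$-responses.

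By (22) again, $h_k\ge c\log(W_{k+1}/W_k)$. Thus the sum of the $h_k$ accumulated while $X_t$ grows from $L^5$ to $L^6$ tends to infinity. By Lemma 5, every sample drawn with $X_t\ge L^6$ is within $o(1)$ of $\theta_+$ or $\theta_-$. We say that its episode has type $+$ or $-$. By (7), this includes all samples drawn after time $L^7$.

**Energy balance.** Let $Y_t^\pm=m_\pm^2\sum x_s^2$, where the sum is over the steps $s<t$ of type $\pm$. Put $Y_t=Y_t^++Y_t^-$ and $Z_t=Y_t^--Y_t^+$. When $X_t\ge L^7$, we have $Y_t\asymp X_t\ge t/4$, and (6) reads
$$x_t^2+\gamma Y_t-\gamma'Z_t=t+o(Y_t),\qquad\gamma'=\tfrac12(m_+^{-2}-m_-^{-2})\ge0.\tag{23}$$
Moreover $\bar v=-\sigma_*Z_t/Y_t+o(1)$. The sign condition on responses then gives
$$Z_t\ge-o(Y_t)\ \text{ at the start of a }+\text{ episode},\qquad Z_t\le o(Y_t)\ \text{ at the start of a }-\text{ episode}.\tag{24}$$

**Proof of (a).** At the start of a $-$ episode, either $X_t<L^7$, or (23) and (24) give $Y_t=O(T)$. By (22), the energy and the squared state are still $O(T)$ when that episode ends. After the last such episode all gains contract, because $\gamma>0$ forces $m_+<1$. Hence $X_{T'}=O(T)$. This gives $T'=T$ and $\mathrm{Reg}(T)\le CT$.

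For $t\ge T/2$, apply (24) and (22) to the last episode of each type begun before $t$. This yields $Y_t^\pm\le CY_t^\mp+O(L^7)$, so both $Y_t^+$ and $Y_t^-$ are at least $cT$. Since $X_T=O(T)$, we can choose $t\in[T-\sqrt T,T)$ with $x_t^2=O(\sqrt T)$. At least one of the two distinct gains $K(\theta_\pm)$ differs from $K_*$, so (9) gives $\mathrm{Reg}(t)\ge cT$. Finally, $\mathrm{Reg}(T)\ge\mathrm{Reg}(t)-J_*\sqrt T$.

**Proof of (b).** Since $Y_t=O(T)$, (23) and (24) now hold at all times with errors $o(T)$. We first show that $x_T^2$ and the energy of each episode are $o(T)$.

If $m_-<1$, the gains of both types contract. Then $x_t^2=O(L^6)$ throughout, and $\tau\le\sqrt T$ gives the claim.

Suppose instead that $m_-\ge1$ and $\tau=1$. After a $+$ step $s$, (24) and $x_{s+1}^2=m_+^2x_s^2+o(T)$ give $Z_{s+1}\ge-x_{s+1}^2-o(T)$. If the next step has type $-$, it adds at least $x_{s+1}^2$ to $Z$, and further $-$ steps only increase $Z$. Hence $Z_t\ge-x_t^2-o(T)$ for all $t$.

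Now let $t'$ be a $-$ step. Choose $t\in[t'-\sqrt T,t']$ with $x_t^2=O(\sqrt T)$, taking $t=0$ if $t'\le\sqrt T$. Then $Z_{t'}-Z_t\le o(T)$. Subtracting (23) at the two times gives $x_{t'}^2=o(T)$. Since $+$ steps contract, $\max_{t\le T}x_t^2=o(T)$, which is the claim.

In both cases, applying (24) to the last episode of each type gives $Z_T=o(T)$. By (23), $Y_T^\pm=T/(2\gamma)+o(T)$. The explicit formulas for the gains and poles give
$$\frac{Q+RK(\theta_\pm)^2}{m_\pm^2}=D\Big(m_\pm^{-2}-\frac1{\cosh^22\psi_*}\Big).$$
Multiplying by $Y_T^\pm$ and adding, the total cost is $TD(\gamma+\tanh^22\psi_*)/\gamma+o(T)$.

**Proof of (c).** Suppose that $\operatorname{Tr}V_T\le T^p$, so that $T'=T$. At the start of a $+$ episode with $X_t\ge L^7$, (23) and (24) give $x_t^2\ge|\gamma|Y_t/2$. Each such episode multiplies $X_t$ by at least $1+c$. There are thus $O(L)$ of them, and they cover $O(L\sqrt T)$ steps.

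It follows that $[T/2,T)$ contains a run of at least $cT/L$ consecutive $-$ steps, starting at some time $t$. Since $\gamma<0$ forces $m_->1$, (6) gives
$$x_{t'}^2\ge c\sum_{t\le s<t'}(1+x_s^2)$$
for all $t'\ge t+CL$ in the run. The energy therefore reaches $e^{cT/L}$, a contradiction.

Hence $\operatorname{Tr}V_T>T^p$, and $\mathrm{Reg}(T)\ge\min(Q,R)(T^p-2\lambda)-J_*T$. As $p$ was arbitrary, the proof is complete. ∎

## 5 Discussion

An underestimated cost bound turns the admissible set into a permanent source of exploration. The reason is visible in (3). In the directions $b$, which the optimal controller leaves unidentified, $J$ is flat to first order and decreases to second order. A missing $\varepsilon$ of performance is therefore explained by a model error of order $\sqrt\varepsilon$, and acting on that error costs order $\varepsilon$ per step.

Several cases remain open. **1)** Theorem 2 does not cover the critical value $\gamma=0$. When $\gamma>0$, $m_-\ge1$ and $\tau>1$, it gives the order of the regret but not the constant. **2)** In higher dimension we treat only small gaps, and we do not know the stability threshold. **3)** Theorem 1 averages the state over long episodes. We do not know whether its constant is the same for $n>1$ when the model is redrawn at every step.

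## References

[1] Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[2] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NIPS, 2011.

[3] M. Abeille and A. Lazaric. Thompson sampling for linear-quadratic control problems. AISTATS, 2017.

[4] M. Abeille and A. Lazaric. Improved regret bounds for Thompson sampling in linear quadratic control problems. ICML, 2018.

[5] R. Berk. Limiting behavior of posterior distributions when the model is incorrect. *Ann. Math. Statist.*, 1966.

[6] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

[7] M. Campi and P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM J. Control Optim.*, 1998.

[8] X. Dai, D. Chen and Y. Qian. Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086, 2026.

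[9] I. Esponda and D. Pouzo. Berk–Nash equilibrium: a framework for modeling agents with misspecified models. *Econometrica*, 2016.

[10] I. Esponda, D. Pouzo and Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *J. Econ. Theory*, 2021.

[11] P. Heidhues, B. Kőszegi and P. Strack. Unrealistic expectations and misguided learning. *Econometrica*, 2018.

[12] T. Kargin, S. Lale, K. Azizzadenesheli, A. Anandkumar and B. Hassibi. Thompson sampling achieves $\widetilde O(\sqrt T)$ regret in linear quadratic control. COLT, 2022.

[13] S. Lale, K. Azizzadenesheli, B. Hassibi and A. Anandkumar. Reinforcement learning with fast stabilization in linear dynamical systems. AISTATS, 2022.

[14] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[15] B. Lee, A. Rantzer and N. Matni. Nonasymptotic regret analysis of adaptive linear quadratic control with model misspecification. arXiv:2401.00073, 2024.

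[16] Y. Nyarko. Learning in mis-specified models and the possibility of cycles. *J. Econ. Theory*, 1991.

[17] M. Simchowitz and D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

## A Control theory

**Proof of Lemma 1(a).** The matrices $A_c(\theta)$, $\theta\in\mathcal S$, form a compact set of stable matrices. If $\delta(\theta)$ is below a suitable constant, $K(\theta)$ therefore stabilizes $\theta_*$, with average cost at most
$$J(\theta)+C\delta(\theta)\le J_*-\varepsilon+C\delta(\theta).$$
By Prop. 1, this cost is at least $J_*+c\|K(\theta)-K_*\|^2$, which gives the claim. For larger $\delta(\theta)$, the claim follows from the boundedness of its left side.

**Proof of Lemma 1(b).** Applied to $(1-h)\theta$, the gain $K(\theta)$ produces the closed loop $(1-h)A_c(\theta)$. Expanding its cost as a series gives
$$J((1-h)\theta)\le J(\theta)-h\operatorname{Tr}(A_c^\top PA_c).$$
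By (1), $J(\theta)-\operatorname{Tr}Q\le C\operatorname{Tr}(A_c^\top PA_c)$. Hence $J((1-h)\theta)\le D-ch(D-\operatorname{Tr}Q)$. Also $\|(1-h)\theta\|\le S-hS$. The claim follows because $J$ is Lipschitz near $\mathcal S$.

**Proof of Lemma 1(c).** Write a gain as $K=K_*+\Psi^{-1/2}k\Sigma^{-1/2}$. Its closed loop on $\theta$ is $A_*+B_*K+e\Sigma^{-1/2}$, where $e=a+bk$. Its average cost is thus a smooth function $g(e,k)$ near the origin.

Prop. 1 gives $g(0,k)=J_*+\|k\|^2+O(\|k\|^3)$. Differentiating the Lyapunov equation gives $\nabla_eg(0,0)=2F$. Therefore
$$g(e,k)=J_*+2\langle F,e\rangle+\|k\|^2+O(\|e\|^2+\|e\|\|k\|+\|k\|^3).$$
The optimal $k$ is $O(\|a\|+\|b\|)$ and satisfies $b^\top\nabla_eg+\nabla_kg=0$. This equation reads $k=-b^\top F+O(\|a\|+\|b\|^2)$. Substituting into $g$ proves (3). ∎

## B Concentration and state bounds

**Proof of Lemma 2.** Each of the following events fails with probability $O(T^{-2})$ for suitable constants.

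Gaussian tails and Bernstein's inequality give (5), after truncating $\|w_s\|^2$ at $CL$ for the fourth powers. They also give, on all intervals,
$$\Big\|\sum_{s\in\mathcal I}(w_{s+1}w_{s+1}^\top-I)\Big\|\le C\sqrt{L(L+|\mathcal I|)}.$$

Since $\|z_{s+1}\|\le C(\|z_s\|+\sqrt L)$, we have $\operatorname{Tr}V_{T'}\le CT^p$. Let $U=\lambda I+\sum_{\mathcal I}z_sz_s^\top$ and $\mathcal M=\sum_{\mathcal I}z_sw_{s+1}^\top$. Prop. 2, applied from every starting time, gives $\|U^{-1/2}\mathcal M\|^2\le CL$ for all intervals that end by $T'$. In particular, $\|\widehat\theta_t-\theta_*\|_{V_t}\le C\sqrt L$.

Summing $x_{s+1}x_{s+1}^\top=(\theta_*^\top z_s+w_{s+1})(\theta_*^\top z_s+w_{s+1})^\top$ over $\mathcal I$ now gives (6). Completing the square in the same sum gives
$$\sum_{\mathcal I}x_{s+1}x_{s+1}^\top\succeq\sum_{\mathcal I}w_{s+1}w_{s+1}^\top-\mathcal M^\top U^{-1}\mathcal M-\lambda\theta_*^\top\theta_*,$$
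which implies (7).

For (8), condition on a past with $t<T'$ and $\|\widehat\theta_t-\theta_*\|_{V_t}\le C\sqrt L$. Apply Lemma 1(b), with $h=T^{-p}$, at a point that attains $\Delta(V_t)$. This gives a ball in $\mathcal S$ of volume at least $cT^{-pn(n+d)}$ on which
$$\|\theta-\widehat\theta_t\|_{V_t}\le m:=\Delta(V_t)+C\sqrt L.$$
The set $\mathcal S$ has bounded volume, so comparing Gaussian densities yields
$$\mathbb P\big(\|\widetilde\theta_t-\widehat\theta_t\|_{V_t}>m+u\big)\le CT^{pn(n+d)}e^{-u^2/(2\beta_t^2)}.$$
As $\beta_t^2\le CL$, taking $u$ to be a large multiple of $L$ makes this at most $T^{-3}$. A union bound over $t$ finishes the proof. ∎

**Proof of Lemma 3.** The map $\Delta$ is monotone in $V$. By (8), every sample drawn at a time $t_k<t$ thus satisfies $\|\widetilde\theta_{t_k}-\theta_*\|_{V_{t_k}}\le g':=Cg$.

Fix a small constant $\eta$. Call $s<t$ *exceptional* if $\|z_s\|\ge2g'/\eta$ and $\|e_s\|>\eta\|z_s\|$. An exceptional step in episode $k$ has $\|z_s\|_{V_{t_k}^{-1}}\ge\|e_s\|/g'>2$, so it more than doubles the determinant. Hence an episode contains at most $\ell$ exceptional steps.

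Let $s'<s$ be exceptional steps in different episodes. Then
$$\|(\widetilde\theta_s-\theta_*)^\top z_{s'}\|\le g'\le\tfrac\eta2\|z_{s'}\|,\qquad\|(\widetilde\theta_s-\theta_*)^\top z_s\|>\eta\|z_s\|.$$
So the unit vectors along $z_{s'}$ and $z_s$ are at least $\eta/(4S)$ apart. By compactness of the sphere, the number of exceptional steps is bounded by a constant.

At all other steps, $\|e_s\|\le C\eta\|x_s\|+4Sg'/\eta$. On a stretch without exceptional steps that starts at $s_0$, (4) gives
$$\max\|x_s\|\le C\big(\|x_{s_0}\|+\eta\max\|x_s\|+g'/\eta\big),$$
with $C$ independent of $\eta$. Choose $\eta$ so that $C\eta\le1/2$. At an exceptional step, $\|x_{s+1}\|\le C(\|x_s\|+g)$. Chaining a bounded number of these inequalities proves the state bound.

For $s$ in episode $k$, either $\det V_s\le2\det V_{t_k}$, which implies $V_s\preceq2V_{t_k}$, or $s<t_k+\ell$, which implies $V_s\preceq V_{t_k}+Cg^2I$. With $U_s=V_s+g^2I$, both cases give $\|\widetilde\theta_s-\theta_*\|_{U_s}\le Cg$. The state bound also gives $\|z_s\|_{U_s^{-1}}\le C$. Therefore
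$$\|e_s\|^2\le Cg^2\|z_s\|_{U_s^{-1}}^2\le Cg^2\log\frac{\det U_{s+1}}{\det U_s}.$$
Summing over $s<t$ proves the bound on $E_t$. ∎

## C Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** The lens
$$\Big\{|\xi_1-\rho|\le\rho-\sqrt{1+\xi_2^2}\Big\}$$
is a convex body, symmetric about $\theta_*$. It is therefore the unit ball around $\theta_*$ of some norm $|\cdot|_\circ$. Its boundary consists of $\Gamma$ and the reflection of $\Gamma$ through $\theta_*$. On $\{J\le D\}$ we have $|\theta-\theta_*|_\circ\ge1$, with equality exactly on $\Gamma$.

Since $\Gamma\subset\mathcal S$, symmetry and homogeneity give $\|\theta-\theta_*\|_V\ge\Delta(V)\,|\theta-\theta_*|_\circ$ for every $\theta$. The model in the statement thus has $|\theta-\theta_*|_\circ\le1+\zeta'$. Compactness of $\mathcal S$ proves the first claim.

For the second claim, compactness of $\Omega$ and continuity of $\sigma(\cdot)$ reduce the problem to exact minimizers. We must show that if $\psi$ minimizes the bracket in (19) over $\Gamma$, for some $\omega\in\Omega$, then $v=\tanh\psi$ is a $0$-response.

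By the same homogeneity, $\psi$ minimizes the bracket over the entire branch of the hyperbola. Setting the derivative in $\psi$ to zero and dividing by $2\cosh^2\psi$ gives, with $\pi=\rho/\cosh\psi-1$,
$$v(M-\pi)=\bar v(v^2-\pi).\tag{25}$$
Comparing $\psi$ with $-\psi$ gives $\pi v\bar v\le0$. If $\pi=0$, both $\pm\psi$ are minimizers, and (25) for both forces $\bar v=0$. So $v\bar v\le0$ in all cases.

If $v\ne0$, (25) is now exactly (21) with $\sigma=|v|$. If $v=0$, (25) gives $\bar v=0$, and the second-order condition gives $M\ge\rho-1$. In both cases $|v|=\sigma(\omega)$. ∎

**Proof of Lemma 5.** Let $\Pi(u)$ denote the assertion for a given $u$. Then $\Pi(\psi_0)$ is trivial, and we show how to decrease $u$.

*Step 1: a contraction.* At $\omega=(\tanh\psi,\tanh^2\psi)$ with $\psi\in[0,\psi_0]$, the bracket in (19) is a perfect square. It vanishes at the point of $\Gamma$ with angle $-\Phi(\psi)$, where
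$$\Phi(\psi)=\operatorname{arcosh}(\rho\cosh\psi)-\psi.$$
By the previous proof, $\sigma(\omega)=\tanh\Phi(\psi)$. The map $\Phi$ fixes $\psi_*$, and for $\psi>0$,
$$\Phi'(\psi)=\frac{\rho\sinh\psi}{\sqrt{\rho^2\cosh^2\psi-1}}-1\in(-1,0).$$
Let $\chi(u)$ be the maximum of $|\Phi(\psi)-\psi_*|$ over $\psi\in[0,\psi_0]$ with $|\psi-\psi_*|\le u$. Then $\chi$ is continuous, and $\chi(u)<u$ for $u>0$. It suffices to prove that $\Pi(u')$ implies $\Pi(u)$ for every $u>\chi(u')$, since the infimum of the valid $u$ must then be zero.

*Step 2: a barrier.* Assume $\Pi(u')$. After discarding an initial segment of bounded total weight, we may suppose that all $\omega_k$ lie in the compact set
$$\Omega'=\{\omega\in\Omega:\ |\operatorname{artanh}\sigma(\omega)-\psi_*|\le u'\}.$$
We treat the two levels $\bar\sigma=\tanh(\psi_*\pm u)$ separately. A level outside $(0,\tanh\psi_0]$ needs no argument. Put $\iota=\operatorname{sign}(\sigma_*-\bar\sigma)$ and $\bar\kappa=|\kappa(\bar\sigma)|=-\iota\kappa(\bar\sigma)$. Call a value $\sigma$ *inner* if it lies strictly on the same side of $\bar\sigma$ as $\sigma_*$. Define
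$$\mathcal B_\eta(\omega)=\iota\,(M-\pi(\bar\sigma))-(1-\eta)\bar\kappa\,|\bar v|.$$

By (21), $\mathcal B_0(\omega)<0$ exactly when $\sigma(\omega)$ is inner. By Step 1 and $u>\chi(u')$, we have $\mathcal B_0(\sigma,\sigma^2)<0$ for all $\sigma\in\sigma(\Omega')$. Fix $\eta\in(0,1)$ small enough that this remains true for $\mathcal B:=\mathcal B_\eta$. As $\mathcal B\ge\mathcal B_0$, it suffices to show that $\mathcal B(\omega_k)$ becomes negative after a bounded total weight and then stays negative.

By symmetry, consider a $0$-response with $\bar v\le0\le v=\sigma$, where $\sigma=\sigma(\omega)$. If $\sigma>0$, (21) says that the three points
$$\omega,\qquad\omega^0=(0,\pi(\sigma)),\qquad(\sigma,\sigma^2)$$
lie on a line, in this order.

*Step 3: exact steps keep the barrier negative.* Let $\omega\in\Omega'$ with $\mathcal B(\omega)<0$. Then $\sigma$ is inner, so $\mathcal B(\omega^0)<0$. We also have $\mathcal B(\sigma,\sigma^2)<0$ by the choice of $\eta$. The function $\mathcal B$ is affine between consecutive points of the triple, so it is negative on the whole segment. If $\sigma=0$, the segment lies on the axis $\bar v=0$, where $\mathcal B$ is affine, and the conclusion is the same.

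*Step 4: drift outside the barrier.* For any slope $v$ and any $h\in[0,1]$, the triangle inequality gives
$$\mathcal B\big((1-h)\omega+h(v,v^2)\big)\le(1-h)\mathcal B(\omega)+h\,\mathcal Q(|v|),\tag{26}$$
where $\mathcal Q(\sigma)=\iota(\sigma^2-\pi(\bar\sigma))+(1-\eta)\bar\kappa\sigma$. We claim that $\mathcal Q(\sigma(\omega))<0$ whenever $\mathcal B(\omega)\ge0$.

Suppose first that $\sigma=\sigma(\omega)$ is inner. Then $\bar v\ne0$, since $\mathcal B=\mathcal B_0$ on the axis, and so $\sigma>0$. The affine function $\iota(M-\pi(\bar\sigma))+(1-\eta)\bar\kappa\bar v$ is non-negative at $\omega$ and negative at $\omega^0$. It is therefore negative at $(\sigma,\sigma^2)$, where it equals $\mathcal Q(\sigma)$.

Suppose next that $\sigma$ is not inner. We have $\mathcal Q(\bar\sigma)=-\eta\bar\kappa\bar\sigma<0$. If $\iota=1$, then $\sigma\le\bar\sigma$ and $\mathcal Q$ is increasing. If $\iota=-1$, then $\sigma\ge\bar\sigma$, and $\mathcal Q$ is decreasing on that range because $\bar\kappa\le\bar\sigma$. In both cases $\mathcal Q(\sigma)\le\mathcal Q(\bar\sigma)<0$.

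*Step 5: approximate responses.* By Step 4 and compactness, there is $c>0$ such that, for small $\zeta$, every $\zeta$-response to a state with $\mathcal B(\omega)\ge-c$ has $\mathcal Q(|v|)\le-c$. By (26), $\mathcal B(\omega_k)$ decreases by at least $ch_k$ as long as it is non-negative. It thus becomes negative after a bounded total weight.

If $-c\le\mathcal B(\omega_k)<0$, (26) keeps it negative. Exact steps from the compact set $\Omega'\cap\{\mathcal B\le-c\}$, with any $h\in[0,1]$, land in the open set $\{\mathcal B<0\}$ by Step 3. By compactness, so do $\zeta$-responses when $\zeta$ is small. Hence $\mathcal B$ stays negative, which proves $\Pi(u)$. ∎
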